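# SCALING AND THE COMPLEXITY OF FIXED POINT-POLICY ITERATION FOR AMERICAN OPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In its direct control form, fixed point-policy iteration for American options contains a free scaling factor. Huang, Forsyth and Labahn proved convergence when this factor exceeds a threshold, and left open its effect on the speed. We study the worst case over obstacle problems with a strictly diagonally dominant M matrix and a nonnegative lagged part. If the factor is above but exponentially close to the threshold, the iteration can need $2^{N/4-1}$ steps on $N$ unknowns, while full policy iteration needs two. More generally, let $c\le 1/2$ be a fixed contraction bound for the splitting, let $\rho<1$ bound the ratio of threshold to factor, and let $\kappa\ge 1/c$ bound the ratio of stiffness to factor. The worst case number of iterations for a tolerance $\varepsilon\le 1/6$ has order $N+\log(\kappa/\varepsilon)/(1-\rho)$, provided that $N$ exceeds a constant multiple of $\log(\kappa/\varepsilon)\log(2/(1-\rho))$. If the factor dominates the diagonal of the implicit matrix, or if a penalty formulation is used, then $N+O(\log(1/\varepsilon))$ iterations suffice.

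**Key words.** American option, fixed point-policy iteration, direct control, scaling, penalty method, lower bound

**AMS subject classifications.** 65K15, 90C33, 91G60

## 1. Introduction

Each implicit timestep for an American option requires the solution of a discrete obstacle problem. Under jump diffusion or regime switching, the matrix of this problem is expensive to factor. It is therefore written as $A-B$, where $A$ is sparse and $B$ contains the jumps or the coupling between regimes. Fixed point-policy iteration [3, 8] lags $B$, and revises the exercise region after every solve with $A$.

In the direct control formulation, the exercise constraint is multiplied by a factor $\Omega$, which does not affect the solution. Huang, Forsyth and Labahn [8] prove convergence from any initial vector if $\Omega>\theta\max_j\lambda_j$, where $\lambda_j$ are the switching intensities and $\theta$ is the time weighting. Their theorem does not bound the number of iterations. Their experiments show that this number depends on $\Omega$, and they single out the dependence for further study.

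Full policy iteration for an obstacle problem with $N$ unknowns is well understood. With suitable tie breaking it stops within $N+1$ steps, and the order $N$ is attained [2, 11]. Local policy iteration [7, 12] solves a complete obstacle problem for each value of the lagged term. It is a contraction, but the resulting bound on the number of solves is a product of $N$ and a logarithm. The range of scaling factors usable in floating point arithmetic is estimated in [9], and scaling is used to accelerate impulse control computations in [1]. Exponential lower bounds are known for policy iteration on general Markov decision problems [4], and modified policy iteration is not strongly polynomial as a method for finding an exactly optimal policy [5]. We know of no superlinear lower bound in $N$, at fixed accuracy and contraction factor, for the American option iteration of [8].

Our results concern problems in which $A-B$ is a strictly diagonally dominant M matrix and $B\ge0$. The parameters $c,\rho,\kappa$ are defined in Condition 2.1.

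- The convergence condition of [8] permits $2^{N/4-1}$ iterations, with $A$ tridiagonal and $c$ arbitrarily small, when the factor is exponentially close to its threshold. On the same problem, full policy iteration takes two steps, and doubling the factor reduces the error like $c^k$ (Theorem 5.5).
- For fixed $c\le1/2$, at most $N+O(\log(\kappa/\varepsilon)/(1-\rho))$ iterations are needed. This order is optimal if $\kappa\ge1/c$, $\varepsilon\le1/6$, and $N$ exceeds a product of two logarithms (Theorem 6.1).
- If the factor dominates the diagonal of $A$, the relative error after $k$ iterations is at most $2c^{k-N-1}$. The same bound holds for the penalty iteration of [3], for every penalty parameter (Theorem 3.3).
- For a finite difference model problem, a fixed $\Omega$ costs at least a constant times $\Delta\tau^{-1/2}$ iterations, while $\Omega=C/\Delta\tau$ with $C$ large enough costs two (Section 7).

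The lower bounds are worst case statements about the algebraic problem. The exponential example has rates which vary from node to node, and we make no such claim for a put with constant coefficients. Binary counters are a standard device in lower bounds for policy iteration [4, 6], and threshold gates go back to [10]. Here the counter is driven entirely by errors due to the lag.

## 2. The Algebraic Equations and the Iteration

### 2.1. Preliminaries

One timestep has the form

$$\min\{(A-B)U-f,\ \omega(U-g)\}=0, \tag{2.1}$$

where $g$ is the payoff and $\omega=\Omega\Delta\tau$. Subtracting $g$ from the solution and from all iterates changes only $f$, so we take $g=0$. All norms are maximum norms. Put

$$\alpha_i=\sum_jA_{ij},\qquad \beta_i=\sum_jB_{ij},\qquad \chi_i=A_{ii}-\alpha_i .$$

**Condition 2.1.** *For constants $c,\rho\in(0,1)$ and $\kappa\ge1$, and for every $i$:*

*(i) $A_{ij}\le0$ for $j\ne i$, $\alpha_i>0$, $B\ge0$, and $\beta_i\le c\alpha_i$;*

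*(ii) $\beta_i\le\rho\omega$ and $\chi_i\le\kappa\omega$.*

We write $\gamma=\max(c,\rho)$. By (i), equation (2.1) has a unique solution [2].

**Remark 2.1.** For the regime switching scheme of [8], the interior rows have $\alpha_i=1+\theta(r+\lambda_j)\Delta\tau$ and $\beta_i=\theta\lambda_j\Delta\tau$. Thus $\rho<1$ is precisely the scaling condition of that paper. On a grid of spacing $h$, the ratio $\chi_i/\omega$ has order $1/(\Omega h^2)$.

We repeatedly use the following maximum principle. If $w_j\le m$ for all $j$, then

$$(Aw)_i\ge A_{ii}w_i-\chi_im,\qquad\text{so that}\quad (Aw)_i\ge\alpha_im\ \text{ if } w_i=m. \tag{2.2}$$

Applied to the policy matrices, it shows that Condition 2.1 implies the convergence hypothesis [8, Condition 3.1], with $C_1=\gamma$.

### 2.2. Fixed Point-Policy Iteration

For (2.1), the method of [8] is as follows.

> **Algorithm 2.1.** Given $V^0$, for $k=0,1,2,\dots$
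>
> 1. Compute $R^k=f+BV^k-AV^k$.
> 2. Put $i$ in the exercise set $S_k$ if $R_i^k<-\omega V_i^k$, and leave it out if $R_i^k>-\omega V_i^k$. Break ties arbitrarily.
> 3. Solve $V_i^{k+1}=0$ for $i\in S_k$, and $(AV^{k+1})_i=(f+BV^k)_i$ for $i\notin S_k$.

Full policy iteration is obtained by replacing $(A,B)$ with $(A-B,0)$. Step 3 implies

$$R_i^k=\big(B(V^k-V^{k-1})\big)_i\qquad\text{if } i\notin S_{k-1}. \tag{2.3}$$

Errors are measured relative to the size of the data,

$$M=\max\Big\{\|V^0\|,\ \max_i\frac{|f_i|}{\alpha_i-\beta_i}\Big\}.$$

## 3. Upper Bounds

Let $\delta_k=\max_i(V_i^k-V_i^{k+1})^+$ be the largest decrease in step $k$. Parts (a) and (c) of the next lemma are versions of estimates in [8].

**Lemma 3.1.** *Under Condition 2.1:*

*(a) $\|U\|\le M$ and $\|V^k\|\le M$;*

*(b) $V_i^k-U_i\le2Mc^k$;*

*(c) $\delta_k\le\gamma\delta_{k-1}$ for $k\ge1$, and hence $\delta_k\le2M\gamma^k$;*

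*(d) $V_i^{k+1}\ge\min\{V_i^k,\,-(\kappa+1)\delta_k\}$.*

*Proof.* (a) At a nonzero maximum of $|V^{k+1}|$ we have $i\notin S_k$. Then (2.2) and induction give $\alpha_i\|V^{k+1}\|\le|f_i|+\beta_iM\le\alpha_iM$. Also $U\ge0$, and $(\alpha_i-\beta_i)U_i\le f_i$ at a positive maximum of $U$.

(b) At a positive maximum of $V^{k+1}-U$ we have $i\notin S_k$, and so $(A(V^{k+1}-U))_i\le(B(V^k-U))_i$. Now use (2.2).

(c) Let $\delta_k>0$ be attained at $i$. If $i\in S_k$, then $V_i^k=\delta_k$, so $i\notin S_{k-1}$. By (2.3), $\omega\delta_k\le-R_i^k\le\beta_i\delta_{k-1}$. If $i\notin S_k$, then $\alpha_i\delta_k\le-R_i^k\le\omega V_i^k$. Again $i\notin S_{k-1}$, and (2.3) gives $\alpha_i\delta_k\le\beta_i\delta_{k-1}$.

(d) This is clear for $i\in S_k$. Otherwise $(A(V^{k+1}-V^k))_i=R_i^k\ge-\omega V_i^k$, so that

$$A_{ii}(V_i^{k+1}-V_i^k)\ge-\omega V_i^k-\chi_i\delta_k. \tag{3.1}$$

If $V_i^k\le-\kappa\delta_k$, the right side is nonnegative. If not, then $V_i^{k+1}\ge V_i^k-\delta_k\ge-(\kappa+1)\delta_k$. □

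A node may enter and leave the exercise set many times, so the counting argument of [2, 11] does not apply. We follow instead the largest *future* error, whose decay each node can delay only once.

**Theorem 3.2 (General Scaling).** *Under Condition 2.1, for integers $p\ge1$ and $T\ge N+2p$,*

$$\|V^T-U\|\le\frac{4\kappa M}{1-c}\,\gamma^p .$$

*Proof.* Define

$$u_s=\max_{s\le k\le T}\ \max_i\,(U_i-V_i^k)^+,\qquad \bar u=\frac{(\kappa+1)\delta_p}{1-c}.$$

The sequence $u_s$ is nonincreasing. By Lemma 3.1(b) and (c), the theorem holds if $u_T\le\bar u$, so assume that $u_T>\bar u$.

Fix $s$ with $p\le s<T$, and put $u=u_{s+1}$. Choose $i$ and $k\in[s,T)$ with $U_i-V_i^{k+1}=u$, taking $k$ as large as possible.

*Case 1: $U_i>0$ and $i\notin S_k$.* Here $(A(U-V^{k+1}))_i=(B(U-V^k))_i$, so $u\le cu_s$.

*Case 2: $U_i>0$ and $i\in S_k$.* Here $u=U_i$. Suppose that $k>s$. Then every component of $U-V^k$ is at most $u$, and $v=V_i^k$ satisfies $0\le v\le\delta_k$. Since $((A-B)(U-V^k))_i=R_i^k\le-\omega v$, inequality (2.2) gives

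$$(\alpha_i-\beta_i)u\le(A_{ii}-\omega)v. \tag{3.2}$$

Hence $v>0$, and (2.3) gives $\omega v\le\beta_i\delta_{k-1}$. It follows that

$$(1-c)\alpha_iu\le\alpha_iv+\kappa\omega v\le(\kappa+1)\alpha_i\delta_p,$$

which contradicts $u>\bar u$. Therefore $k=s$. By the choice of $k$, step $s$ is the last step before $T$ at which $i$ is exercised. We charge $s$ to $i$.

*Case 3: $U_i=0$.* Here $V_i^{k+1}=-u<-(\kappa+1)\delta_p$. Applying Lemma 3.1(d) backwards gives $V_i^l\le-u$ for $p\le l\le k+1$. In particular, $i\notin S_l$ for $p\le l\le s$. If $i\in S_{s+1}$, then $s+1$ is the first step from $p$ onwards at which $i$ is exercised, and we charge $s$ to $i$. Otherwise, by (2.3) and Lemma 3.1(b),

$$\omega u\le R_i^{s+1}=\big(B(V^{s+1}-V^s)\big)_i\le\rho\omega\,(u_s+2Mc^{s+1}).$$

Each index is charged at most once. Thus $u_{s+1}\le\gamma u_s+2Mc^{s+1}$ for all but at most $N$ values of $s\in[p,T)$, and

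$$u_T\le2M\gamma^{T-p-N}+\frac{2Mc^{p+1}}{1-c}\le\frac{2M\gamma^p}{1-c}.$$

Together with Lemma 3.1(b), this proves the theorem. □

The penalty iteration of [3], with parameter $\Lambda>0$, is

$$(A+\Lambda\Pi_k)V^{k+1}=f+BV^k, \tag{3.3}$$

where $\Pi_k$ is the diagonal indicator matrix of $\{i:V_i^k<0\}$. It solves $(A-B)U+\Lambda\min(U,0)=f$.

**Theorem 3.3 (Large Scaling and Penalty).** *Assume Condition 2.1(i). If $\omega\ge\max_iA_{ii}$, then Algorithm 2.1 satisfies*

$$\|V^T-U\|\le2Mc^{\,T-N-1}\qquad\text{for all }T\ge0. \tag{3.4}$$

*For every $\Lambda>0$, the same bound holds for (3.3), with $U$ the penalized solution.*

*Proof.* For Algorithm 2.1, Condition 2.1 holds with $\rho=c$ and $\kappa=1$. For $0\le s<T$, define $u_s,u,i,k$ as above. Call $s$ exceptional if $u>\max(cu_s,\delta_s)$.

For exceptional $s$, Case 1 is impossible. So is Case 3: there $V_i^{k+1}\ge-\delta_k$, by definition of $\delta_k$ if $V_i^k\ge0$, and by (3.1) if $V_i^k<0$. In Case 2, inequality (3.2) excludes $k>s$, so $s$ can be charged to $i$ as before. Hence at most $N$ steps are exceptional. If $n_s$ of them precede $s$, induction gives $u_s\le2Mc^{s-1-n_s}$. With Lemma 3.1(b), this proves (3.4).

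For (3.3), the inequalities $\Pi_kU\ge\min(U,0)$ and $\Pi_kV^k\le\Pi_{k-1}V^k$ give

$$(A+\Lambda\Pi_k)(V^{k+1}-U)\le B(V^k-U),\qquad (A+\Lambda\Pi_k)(V^k-V^{k+1})\le B(V^{k-1}-V^k).$$

The maximum principle for $A+\Lambda\Pi_k$ then yields Lemma 3.1(a)–(c) with $\gamma=c$. At an exceptional step,

$$\alpha_iu\le\beta_iu_s+\Lambda\big[(\Pi_kV^{k+1})_i-\min(U_i,0)\big],$$

so the bracket is positive. If $V_i^k\ge0$, this forces $U_i<0$ and hence $u\le\delta_k$, which is impossible. Therefore $V_i^k<0$ and $\min(U_i,0)<V_i^{k+1}<U_i$, so that $V_i^{k+1}>0$. By definition of $u$, we have $V_i^l\ge V_i^{k+1}>0$ for $s<l\le T$. Thus $k=s$, and $s$ is the last time up to $T$ at which component $i$ is negative. Again at most $N$ steps are exceptional, and (3.4) follows. □

## 4. Two Elementary Lower Bounds

The first example uses the known fact that the exercise boundary may move by only one node per iteration [11]. It shows that (3.4) is sharp for Algorithm 2.1, up to the factor $2/c^2$.

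**Proposition 4.1.** *For all $c,\rho,\kappa$ as in Condition 2.1, $N\ge2$ and $k\ge N-1$, there are problems satisfying that condition, with $\omega\ge\max_iA_{ii}$, over which the supremum of $\|V^k-U\|/M$ is at least $c^{k-N+1}$.*

*Proof.* Let $A_{11}=1$, $B_{1N}=c$ and $f_1=1-c$. For $i\ge2$, let $A_{ii}=1+D$, $A_{i,i-1}=-D$ and $f_i=-1$. All other entries vanish. Take $V^0=0$ and $\omega=\max(1+D,c/\rho)$, so that $M=1$.

By induction, $V_i^k=0$ for $i>k$. By (2.2), a positive maximum of $V^{k+1}$ can occur only at $i=1$. Hence $V_N^{k+1}\le(1-c+cV_N^k)^+$, and $V_N^k\le1-c^{k-N+1}$ for $k\ge N-1$. Finally, $U\ge(A-B)^{-1}f$, and each component of this vector tends to $1$ as $D\to\infty$. □

The second example shows that the factor $\kappa$ in Theorem 3.2 is needed even for three unknowns.

**Proposition 4.2.** *For all $c,\rho,\kappa$ as in Condition 2.1, there is a problem satisfying that condition, with $N=3$, for which $\|V^k-U\|>M/2$ whenever $(1-c)\kappa c^k\ge2$.*

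*Proof.* Let $\omega=c/\rho$, $D=\kappa\omega$, $f_i=1-c$, and

$$A=\begin{pmatrix}1+D&-D&0\\-D&1+D&0\\0&0&1\end{pmatrix},\quad B=\begin{pmatrix}0&0&c\\0&0&c\\0&0&c\end{pmatrix},\quad V^0=\begin{pmatrix}0\\ \frac{1+c}{1+D}\\ 1+c\end{pmatrix}.$$

Then $U=(1,1,1)'$ and $M=1+c<2$. Suppose that $V_3^k=1+c^{k+1}$, and that the first two components are $0$ and $V_3^k/(1+D)$ in some order. The zero component has positive residual, and the other two have residual $-(1-c)c^{k+1}$. Node 3 is not exercised, since $\omega>c$. The other nonzero node has $\omega V_i^k<2/\kappa$, so it is exercised if $(1-c)\kappa c^{k+1}\ge2$. In that case $V^{k+1}$ has the same form, and its error is at least $1$. □

## 5. An Exponential Example

When a node is exercised, its value falls to zero. By (2.3), this fall appears as a negative residual at another node, which may then be exercised by mistake. Two *clock* nodes can pass the mistake back and forth, provided that their values shrink slightly at each step. We obtain this shrinkage from a binary counter, which the clock itself drives.

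### 5.1. Formulation

Fix $0<c\le1/2$ and integers $n\ge2$, $L\ge1$. Set

$$\mu=c\,2^{-n-5},\quad t=\frac{c\mu}{64},\quad \tilde c=c-\frac t4,\quad H=\frac3t,\quad \omega=(1+\eta)c,\quad 0<\eta\le c\,2^{-n-13}. \tag{5.1}$$

Thus $t\le2^{-15}$ and $\omega-\tilde c\le t/2$.

There are $L$ modules, numbered $r=0,\dots,L-1$, each with $4n+4$ nodes. A module consists of clock nodes $x_0,x_1$, an accumulator $z$, and the *gates* in Table 5.1, where $0\le j<n$. Gate $i$ has a parity, input weights $w_{ij}$ and a threshold $d_i$. A prime denotes a node of the preceding module. Terms containing a prime are omitted in module 0.

| Gate | Parity | Weighted inputs | Threshold |
|---|---|---|---|
| $a_j$ | odd | $b_j+e_j$ | 2 |
| $o_j$ | odd | $b_j+e_j$ | 1 |
| $q$ | odd | $e_0$ | 1 |
| $b_j$ | even | $2o_j+b_j+e_j$ | 1 |
| $e_j$, $j\ge1$ | even | $a_{j-1}$ | 1 |
| $e_0$ | even | $2q+o'_{n-1}$ | 1 |

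TABLE 5.1: *The gates of one module. The $b_j$ are bits and the $e_j$ are carries.*

Give each gate with subscript $j$ the mass $m_i=2^j$, and give $q$ the mass $1/2$. Within a module, $\mu\sum_im_i\le c/8\le1/16$.

In module $r$ we use the variables $W_i=4^rV_i$, and multiply the equations and residuals by $4^r$. This leaves the exercise test unchanged. With $W^+$ denoting the new iterate, the equations at nodes which are not exercised are

$$HW_i^+=H+\frac\omega8\sum_jw_{ij}W_j+\frac{\omega(17-2d_i)}{64}W_{x_{1-\pi}}\qquad\text{(gate $i$ of parity $\pi$)}, \tag{5.2}$$

$$W_z^+=4+\mu\sum_im_i(W_i-1), \tag{5.3}$$

$$2W_{x_\pi}^+-W_z^+=4+\tilde c\,(W_{x_{1-\pi}}-4)+t\,(W_{x'_{1-\pi}}-4)\qquad(\pi=0,1). \tag{5.4}$$

The left sides define $A$. The right sides define $B$ and $f$.

Let $W^{-1}$ equal $1$ at each gate, $4$ at each $z$, $4+\mu$ at each $x_0$, and $0$ at each $x_1$. Let $S_{-1}$ consist of all the nodes $x_0$, together with the gate $e_0$ of module 0. The initial vector $W^0$ is defined by Step 3 of Algorithm 2.1 with $k=-1$. Thus (2.3) also holds for $k=0$.

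### 5.2. Verification of Condition 2.1

The row sums of $A$ are $1$ or $H$, and $\chi_i\le1$. If $x_0,z,x_1$ are numbered consecutively, then $A$ is tridiagonal.

In the variables $V$, the coefficients of primed nodes are divided by four. The row sums of $B$ in (5.2), (5.3) and (5.4) are therefore at most $47\omega/64$, $c/8$ and $\tilde c+t/4$ respectively. Each is at most $c$. Hence Condition 2.1 holds with the given $c$, with $\rho=1/(1+\eta)$, and with any $\kappa\ge1/c$. Moreover, $0<f_i\le5(\alpha_i-\beta_i)$.

### 5.3. Behaviour of the Iteration

We say that node $i$ *fires* at time $k$ if $W_i^k=0$, and write $s_i(k)$ for the indicator of this event.

**Lemma 5.1 (Ranges).** *At all times $k\ge-1$, gate values lie in $\{0\}\cup[1,1+t]$, clock values lie in $\{0\}\cup[2.9,5]$, and $|W_z^k-4|\le1/16$. For $k\ge0$, node $i$ fires at time $k$ exactly when $i\in S_{k-1}$, and in that case $i\notin S_k$. In particular, $M\le5$.*

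*Proof.* Assume that the ranges hold at time $k-1$, and that no accumulator lies in $S_{k-1}$. Equation (5.3) gives the range for $z$. At a gate outside $S_{k-1}$, equation (5.2) gives $0\le W_i^k-1\le5c/H\le t$. At a clock node outside $S_{k-1}$, equation (5.4) gives $5.8\le2W_i^k\le10$. By (2.3), $|R_z^k|\le c(1+t)/8<\omega W_z^k$, so $z\notin S_k$. Finally, a firing node has positive residual, because $f>0$ and $W^k\ge0$. □

A module *ticks* at time $k$ if $x_\pi$ fires and $x_{1-\pi}$ does not, where $\pi\equiv k\pmod2$. In that case write

$$X_k=W^k_{x_{1-\pi}},\qquad Y_k=W^k_{x'_{1-\pi}},\qquad Z_k=W_z^k,$$

with $Y_k=4$ in module 0. Every module ticks at times $-1$ and $0$. As long as it continues to tick, (5.4) gives

$$2(X_k-4)=(Z_k-4)+\tilde c\,(X_{k-1}-4)+t\,(Y_{k-1}-4). \tag{5.5}$$

Since $1/16+1/20+4t<1/5$, induction shows that

$$|X_k-4|\le1/10. \tag{5.6}$$

**Lemma 5.2 (Gates).** *Suppose that a module ticks at times $-1,\dots,k$, where $k\ge0$. Then its gate $i$ fires at time $k+1$ if and only if $k+1$ has the parity of $i$ and*

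$$\sum_jw_{ij}\big(s_j(k)-s_j(k-1)\big)\ge d_i. \tag{5.7}$$

*Proof.* By induction, up to time $k$ the gates of the module have fired only at times of their own parity. If $i$ fires at time $k$, the claim follows from Lemma 5.1. Otherwise (2.3) applies.

If $k+1$ has the wrong parity, then the clock input in (5.2) has just increased. Hence $-R_i^k\le\omega(1+t)/2<\omega W_i^k$, and $i$ is not exercised.

If $k+1$ has the right parity, then the clock input has just fallen by $X_{k-1}$. Every gate has $0\le W_j-(1-s_j)\le t$, and $\sum_jw_{ij}\le4$. Using (5.6), we obtain

$$\left|\frac{-R_i^k-\omega W_i^k}{\omega}-\frac18\Big(\sum_jw_{ij}\big(s_j(k)-s_j(k-1)\big)-d_i+\frac12\Big)\right|\le\frac{3t}2+\frac{15}{640}<\frac1{16}.$$

The sum and $d_i$ are integers, so the exercise test is equivalent to (5.7). □

Let $\Phi(k)=\sum_im_is_i(k)$ be the total mass of the gates of a module which fire at time $k$.

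**Lemma 5.3 (Counter).** *There is an even integer $P\ge2^n$, depending only on $n$, with the following property. Suppose that no gate of a module fires before the even time $k_0$, and that only $e_0$ fires at $k_0$. Then, as long as the gates follow the rule of Lemma 5.2,*

$$\Phi(k)=1+(k-k_0)/2\qquad(k_0\le k<k_0+P),$$

*and $o_{n-1}$ first fires at time $k_0+P-1$. This holds however $o'_{n-1}$ behaves from time $k_0$ on.*

*Proof.* The gates $e_0$ and $q$ fire alternately. Indeed, $q$ contributes $2$ to the sum (5.7) for $e_0$, and $o'_{n-1}$ contributes at least $-1$.

Let $b_j,e_j$ have indicators $b,e$ at an even time. One step later, $a_j$ and $o_j$ have indicators $b\wedge e$ and $b\vee e$. After another step, $b_j$ has indicator $2(b\vee e)-b-e=b\oplus e$, and $e_{j+1}$ (if present) has indicator $b\wedge e$. Now

$$b+e=(b\wedge e)+(b\vee e)=(b\oplus e)+2(b\wedge e).$$

These operations therefore conserve mass until $a_{n-1}$ has fired. In addition, $q$ appears at odd times, and is replaced by a new $e_0$ at even times. Hence $\Phi$ increases by $1/2$ at each step.

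No gate with subscript $n-1$ fires before $e_{n-1}$ does. Until then, $\Phi\le2^n-2$ at even times. So $e_{n-1}$ eventually fires, for the first time at $k_0+P-2$, say. At that time $P/2=\Phi\ge2^{n-1}$. The gate $o_{n-1}$ first fires one step later. □

**Lemma 5.4 (Clock).** *Module $r$ ticks at all times $-1\le k\le(r+1)P$, and its gate $o_{n-1}$ first fires at time $(r+1)P-1$.*

*Proof.* We use induction on $r$, and then on $k$. Suppose that module $r$ has ticked up to time $k$, where $0\le k<(r+1)P$.

If $r\ge1$, then Lemma 5.2 and the hypothesis on module $r-1$ show that the gates of module $r$ are silent until $e_0$ fires at time $rP$. If $r=0$, this holds by construction. Thus $\Phi$ vanishes before time $rP$, and afterwards is given by Lemma 5.3 with $k_0=rP$. It remains only to show that the module ticks at time $k+1$.

Put $\Delta_l=X_{l-1}-X_l$. The initial data give $\Delta_0\ge\mu/2$. By (5.3),

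$$0\le Z_l-4+\mu\Phi(l-1)\le t/16 .$$

Taking differences in (5.5), we find for $1\le l\le k$ that

$$2\Delta_l\ge\mu\big(\Phi(l-1)-\Phi(l-2)\big)-\frac t{16}+\tilde c\,\Delta_{l-1}+t\,(Y_{l-2}-Y_{l-1}). \tag{5.8}$$

Let $\pi\equiv k\pmod 2$. By Lemma 5.1, $x_\pi\notin S_k$. Put $G=W^{k-1}_{x'_\pi}-W^k_{x'_\pi}$, with $G=0$ in module 0. By (2.3), $x_{1-\pi}\in S_k$ if $\tilde cX_{k-1}+tG>\omega X_k$. Since $(\omega-\tilde c)X_k<3t$, it suffices to prove

$$\tilde c\,\Delta_k+tG\ge3t. \tag{5.9}$$

If $r=k=0$, this follows from $\Delta_0\ge\mu/2$.

If $r\ge1$ and $k\le rP$, then the preceding module is still ticking. By (5.6), $G\ge3.9$, and the last term of (5.8) is at least $-t/5$. Induction in (5.8) gives $\Delta_l\ge-t$ for $l\le k$, and (5.9) follows.

If $k>rP$, we use only Lemma 5.1 for the preceding module. For $rP<l\le k$, induction in (5.8) gives

$$2\Delta_l\ge\frac\mu2-\frac t{16}-\frac t2-5t\ge\frac{2\mu}5,$$

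because $t\le\mu/128$. Hence $\tilde c\,\Delta_k\ge12t$. Since $G\ge-5$, inequality (5.9) holds again. □

**Theorem 5.5 (Exponential Lower Bound).** *Let $0<c\le1/2$, $n\ge2$, $N=4n+4$ and $0<\eta\le c\,2^{-n-13}$. There are an initial vector and a problem with $N$ unknowns and tridiagonal $A$, satisfying Condition 2.1 with $\rho=1/(1+\eta)$ and $\kappa=1/c$, such that:*

*(a) Algorithm 2.1 has $\|V^k-U\|>M/2$ for all $k\le2^{N/4-1}$;*

*(b) full policy iteration has $V^2=U$;*

*(c) if $\omega$ is doubled, with $A,B,f,V^0$ unchanged, then Algorithm 2.1 has $\|V^k-U\|\le c^k\|V^0-U\|$ for all $k$.*

*Proof.* Take $L=1$. Since $f>0$, we have $U=(A-B)^{-1}f\ge A^{-1}f$. Both clock components of $U$ are therefore at least $2.9>M/2$. By Lemma 5.4, one clock component of $V^k$ vanishes for each $k\le2^n$. This proves (a).

For full policy iteration, $V^1\ge0$. Nodes in $S_0$ then have positive residual, and the others have zero residual and positive value. Hence $S_1$ is empty, which proves (b).

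For (c), the proof of Lemma 5.1 remains valid when the test uses $2\omega$. At a gate which does not fire, $-R_i^k\le\omega(1+t)/2+75\omega/64<2\omega W_i^k$. At a clock node which does not fire, $-R_i^k\le5c<2\omega W_i^k$. So $S_k$ is empty for all $k\ge0$, and $V^{k+1}-U=A^{-1}B(V^k-U)$. By (2.2), $\|A^{-1}B\|\le c$. □

**Remark 5.1.** During the first $2^n$ steps, successive iterates differ by at least $3.9$, so a stopping test based on the update does not end the iteration. For $c=1/2$ and $\eta=2^{-n-14}$, all data are rational numbers with $O(N)$ bits.

**Remark 5.2 (Initial Iterate).** Starting from the previous time level does not exclude the example. Choose $0<\sigma<\min_i(\alpha_i-\beta_i)$, and let the payoff solve $(A-B-\sigma I)g=\sigma V^0-f$. On undoing the shift in Section 2.1, the right side becomes $\sigma(V^0+g)$. After division by $\sigma$, this is a fully implicit step with node dependent rates, whose previous time level is the initial iterate $V^0+g$.

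## 6. Optimality of the Upper Bound

Let $K=K(N,c,\rho,\kappa,\varepsilon)$ be the least integer such that Algorithm 2.1 has $\|V^k-U\|\le\varepsilon M$ for all $k\ge K$, all initial vectors, and all problems with at most $N$ unknowns which satisfy Condition 2.1.

**Theorem 6.1.** *Let $0<c\le1/2$, $0<\rho<1$, $\kappa\ge1$ and $0<\varepsilon\le1/6$. Put $E=\log(\kappa/\varepsilon)$.*

*(a) If $\rho\le c$ and $N\ge3$, then*

$$\frac13\Big(N+\frac E{\log(1/c)}\Big)\le K\le N+8+\frac{2E}{\log(1/c)}.$$

*(b) There is a constant $C$, depending only on $c$, such that $K\le N+CE/(1-\rho)$ for all $N$. If $\kappa\ge1/c$ and $N\ge CE\log(2/(1-\rho))$, then also*

$$K\ge\frac1C\Big(N+\frac E{1-\rho}\Big).$$

*Proof.* Theorem 3.2 gives

$$K\le N+2\left\lceil\frac{\log(8\kappa/\varepsilon)}{\log(1/\gamma)}\right\rceil .$$

This implies both upper bounds, since $\gamma=c$ in (a), and $\log(1/\gamma)\ge(1-\rho)/2$ in general.

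Proposition 4.1 gives $K\ge N$ and $K\ge N-1+\log(1/\varepsilon)/\log(1/c)$. Proposition 4.2 gives $K\ge\log\kappa/\log(1/c)-2$. Adding these three inequalities proves (a).

For the lower bound in (b), put $\eta=1/\rho-1$. If $\eta>c\,2^{-15}$, then $1/(1-\rho)$ is bounded in terms of $c$, and $K\ge N$ suffices. Otherwise, let $n\ge2$ be the largest integer allowed by (5.1), and put

$$L=1+\big\lfloor\log_4\big(c\kappa/(2\varepsilon)\big)\big\rfloor\ge1 .$$

Up to factors depending only on $c$, the number $2^n$ equals $1/(1-\rho)$, and $L$ equals $E$.

Add to the problem of Section 5.1 two nodes $y_0,y_1$, with equations

$$(1+\kappa\omega)V^+_{y_\pi}-\kappa\omega V^+_{y_{1-\pi}}=6\varepsilon+cV_{x_{1-\pi}}\qquad(\pi=0,1),$$

where $x_0,x_1$ belong to the last module. Set $V^{-1}=0$ at the new nodes, and include $y_0$ in $S_{-1}$. The modules are unaffected, Condition 2.1 still holds, $M\le5$, and $U_{y_\pi}\ge6\varepsilon$.

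Suppose that $y_\pi$ fires at time $k<LP$ and $y_{1-\pi}$ does not, where $\pi\equiv k\pmod2$. This is true for $k=0$. Then $y_\pi$ has positive residual, and is not exercised. By Lemma 5.4, $y_{1-\pi}$ has residual $-b$ and value $(6\varepsilon+b)/(1+\kappa\omega)$, where

$$b=c\,4^{1-L}X_{k-1}\ge6\varepsilon/\kappa .$$

Since $\omega<1$, we have $b(1+\kappa\omega)>\omega(6\varepsilon+b)$, so $y_{1-\pi}$ is exercised.

By induction, one of the new nodes vanishes at every time $k\le LP$, and the error is at least $6\varepsilon>\varepsilon M$. The problem has $(4n+4)L+2$ unknowns, which is at most $N$ if $C$ is large enough. Hence $K>L2^n$. Together with $K\ge N$, this proves (b). □

## 7. A Finite Difference Example

The effect of scaling is also visible for a standard three point scheme. Let $x_i=ih$ be a uniform grid on $[0,1]$, with boundary values $0$ and $1$. Let the node $z$ represent an absorbing second regime. With $\nu>0$ and zero payoff, take the continuation equations

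$$V_i^+-\nu\,\frac{V_{i-1}^+-2V_i^++V_{i+1}^+}{h^2}=x_i^2-2\nu-c+cV_z,\qquad V_z^+=1. \tag{7.1}$$

The solution is $U_i=x_i^2$, $U_z=1$. Start from $V_i^0=U_i$ and $V_z^0=1+\delta$, where $0<\delta\le c<\min(1,\omega)$. Put

$$\xi=\tfrac12\min\big\{\sqrt{c\delta/\omega},\ \sqrt\nu/\omega,\ \sqrt\nu\big\},\qquad J=\lfloor\xi/h\rfloor .$$

**Proposition 7.1.** *For problem (7.1), $\|V^k-U\|\ge(Jh/2)^2$ for $2\le k\le2+J/2$. If $\omega h^2>c\delta$, then $V^2=U$.*

*Proof.* The set $S_0$ is empty, and $V_z^k=1$ for $k\ge1$. Thus $V_i^1=x_i^2+c\delta\varphi_i$ and $R_i^1=-c\delta$, where $\varphi$ solves the difference equation with right side $1$ and zero boundary values. If $\omega h^2>c\delta$, then $S_1$ is empty and $V^2=U$.

Let $\zeta\in(0,1)$ solve $\nu(1-\zeta)^2=\zeta h^2$. Then $1-\zeta^i$ satisfies the same difference equation as $\varphi$, and comparison gives $0\le\varphi_i\le1-\zeta^i\le x_i/\sqrt\nu$. Hence $\omega V_i^1\le3c\delta/4$ for $i\le J$, and all these nodes are exercised at step 1.

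If $i\le J$ and $V_{i-1}^k=V_i^k=V_{i+1}^k=0$, then $R_i^k=x_i^2-2\nu<0$, so $i$ is exercised again. Therefore $V_i^k=0$ for $k\ge2$ and $i\le J+2-k$, which gives the lower bound. □

Suppose that $h,\nu,c,\delta$ are fixed multiples of $\Delta\tau$, and recall that $\omega=\Omega\Delta\tau$. For fixed $\Omega$ above the threshold, $J$ has order $\Delta\tau^{-1/2}$, and the error stays above a constant times $\Delta\tau$ for $J/2$ iterations. For $\Omega=C/\Delta\tau$ with $C>c\delta/h^2$, two iterations suffice. In this model, then, the inverse timestep scaling recommended in [8] removes the growth of the iteration count under refinement.

## 8. Conclusion

The scaling condition of [8] ensures convergence, but it does not ensure a polynomial number of iterations, even at fixed accuracy and with an arbitrarily small contraction bound for the splitting. In the parameter ranges of Theorem 6.1, the worst case cost is determined up to a constant factor. It is logarithmic in the ratio of stiffness to scaling, and inversely proportional to the relative distance of the scaling from its threshold.

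Both effects disappear when $\Omega\Delta\tau\ge\max_iA_{ii}$, and neither is present in the penalty formulation. All of these results assume exact arithmetic, so the upper limits on the scaling imposed by rounding [9] must still be respected.
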